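# Optimal Communication Rates for Over-parameterized Models with Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how fast a nonconvex over-parameterized model can be trained when only $S$ of $n$ agents, chosen at random, take part in each of $R$ communication rounds, and each of them computes $K$ stochastic gradients. For $L$-smooth losses with initial gap $\Delta$ and strong growth constant $\rho$, Qin, Yevale and Etesami bounded the squared gradient norm of Local SGD by $O(\rho L\Delta/R)$. Under the same assumptions, oracle and participation rule, we give an algorithm whose error is of order
$$L\Delta\left(\frac1R+\frac{\sqrt{\min\{n,\rho\}}}{SR}+\min\left\{\frac{\rho}{SKR},\frac{\rho^{1/4}}{\sqrt{SKR}}\right\}\right).$$
We prove that no randomized algorithm does better once $\rho$ exceeds a numerical constant. If samples may be reused, the optimal last term becomes $\sqrt\rho/(SKR)$. The bounds match without logarithmic factors for all $R\ge\rho/S$, which includes every horizon at which the earlier guarantee is nontrivial.

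## I. Introduction

Large models are often trained on data that is spread over many agents and cannot be collected in one place. The agents then minimize a common objective by exchanging messages with a server, and the number of communication rounds is usually the main cost.

Local Stochastic Gradient Descent (SGD), or Federated Averaging [1], [2], addresses this cost by letting each agent compute several gradients between two exchanges. In practice only some agents can be reached in a given round, so the server faces two sources of error: the choice of agents and the choice of their samples.

For over-parameterized models both errors vanish at a solution, a property quantified by the strong growth condition (SGC). In this work we ask how many rounds are necessary and sufficient under the SGC with partial participation.

### A. Related Works

Our starting point is Theorem 1 of Qin, Yevale and Etesami [3], which gives Local SGD the bound $36\rho L\Delta/R$. It extends a full-participation result of [4] and does not improve with $S$ or $K$. Applying the SGD analysis of [5] to minibatches gives $O((1+\rho/S)L\Delta/R)$, which is still linear in $\rho$. Noise that grows with the optimality gap is treated in [6] for SGD, and in [7] for Federated Averaging with partial participation, where the leading term is of order $1/\sqrt{SR}$.

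Variance reduction has mostly been studied for finite sums or under bounded variance. SCAFFOLD [8] pays a factor $(n/S)^{2/3}$ for partial participation. With exact local gradients, recursive estimators [9]–[12] lower this to $1+\sqrt n/S$, and stochastic federated versions appear in [13], [14]. Our algorithm combines these estimators with the nested reference points of [15], a table as in SAGA [16], and the update of [17].

Our lower bounds use hidden chains and smooth gates in the manner of [18], [19]. The idea of spreading each hidden direction weakly over all components is due to Peng, Tang and Jia [20], who obtained the $\sqrt n$ lower bound for individually smooth finite sums. Lemma 5 uses that idea and additionally enforces the SGC at every point. Fresh and reused samples under interpolation are compared in [21], for convex problems with full participation.

### B. Contributions and Organization

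To our knowledge, we give the first matching upper and lower bounds for the model of [3]. Three consequences follow.

- Sampling the agents costs $\sqrt{\min\{n,\rho\}}/S$ in place of $\rho/S$. Thus $S,K\ge\sqrt\rho$ suffices for the rate $O(L\Delta/R)$ of exact gradient descent.
- The rate changes form at $SKR=\rho^{3/2}$. For a target gradient norm $\epsilon$, formally substituting the variance $\rho\epsilon^2$ into bounded-variance results predicts the term $\rho/(SKR)$. Below this threshold the true term is smaller.
- Reusing samples improves the last term by a factor of up to $\sqrt\rho$.

The optimal method is not Local SGD itself, although it uses the same resources.

Section II states the model. Section III presents the algorithm and its analysis, Section IV proves the lower bounds, and Section V concludes.

## II. Problem Formulation

A set of $n\ge2$ agents seeks to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi).\tag{1}$$
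We make the assumptions of [3].

**Assumption 1.** The function $f$ attains its minimum $f^*$, and $f(x_0)-f^*\le\Delta$. Each $f_i(\cdot,\xi)$ is $L$-smooth, and $\mathbb E\nabla f_i(x,\xi)=\nabla f_i(x)$.

**Assumption 2 (SGC).** There is $\rho\ge1$ such that, for all $i$ and $x$,
$$\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f_i(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2.\tag{2}$$

In each of $R$ rounds, a uniformly random set of $S$ agents is drawn, independently of everything else. Each selected agent makes at most $K$ queries, and a query $x$ returns only $\nabla f_i(x,\xi)$. A query may depend on the parameters, shared randomness, the selected sets, all replies from earlier rounds, and the agent's own replies in the current round. The output $\hat x$ may depend on all replies.

In the *fresh model*, which is that of [3], every query uses a new independent sample. In the *reuse model*, an agent may also query a sample that it drew before. Let $\mathcal E$ be the infimum over algorithms of the supremum of $\mathbb E\|\nabla f(\hat x)\|^2$ over all dimensions and instances. Define
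$$m=\min\{n,\rho\},\qquad 
\lambda=\begin{cases}\min\{\rho/K,\ \rho^{1/4}\sqrt{SR/K}\}&\text{(fresh)},\\ \sqrt\rho/K&\text{(reuse)},\end{cases}$$
$$\mathcal R=\frac{L\Delta}{R}\left(1+\frac{\sqrt m+\lambda}{S}\right).$$

We assume $SR\ge\rho$ throughout, so $\lambda\ge\sqrt\rho/K$ in both models. Since $\|\nabla f(x_0)\|^2\le2L\Delta$, the bound of [3] is informative only when $R>18\rho$. The letters $C$ and $c$ denote positive numerical constants that may change between occurrences. Subscripted constants are fixed.

## III. Convergence of a Nested Estimator

The server takes gradient steps with an estimate $v_t$ of $\nabla f(x_t)$. It corrects the estimate cheaply at every step, corrects it more accurately every $b$ steps, and restarts it every $\tau$ steps. For a large numerical constant $C_0\ge2$, set
$$k=\lfloor K/2\rfloor,\quad b=\big\lceil(\sqrt m+\lambda)^{1/2}\big\rceil,\quad \tau=b^2,\quad Q=\lceil C_0\tau/S\rceil,\quad B=QS,$$
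$$R_0=\lceil R/2\rceil,\qquad T=1+\lfloor R/(8Q)\rfloor,\qquad \pi=1-(1-S/n)^{R_0}.$$
Let $(\alpha,\nu)=(1,1/k)$ in the fresh model and $(\alpha,\nu)=(1/k,0)$ in the reuse model.

A *visit* to agent $i$ at $(x,y)$ returns $g_i(x)$ and $g_i(y)$, each an average of $k$ sample gradients. Every visit draws new samples. Its two batches are independent in the fresh model and identical in the reuse model.

The routine $\mathrm{Mean}(x;M)$ runs $M$ rounds and averages $g_i(x)$ over the $MS$ visits. The routine $\mathrm{Diff}(x,y;M)$ does the same for $g_i(x)-g_i(y)$, where $y$ may depend on $i$. We write $\bar g_i$ for the average over the visits to agent $i$ in the current group of rounds.

**Algorithm 1: Nested estimator with partial participation**

1. If $n\ge\rho$, set $v_0=\mathrm{Mean}(x_0;R_0)$.
2. If $n<\rho$, run $R_0$ rounds at $x_0$ and build a table $(y_i,q_i)_{i\le n}$. Set $y_i=x_0$ for all $i$. Set $q_i=\bar g_i(x_0)/\pi$ if $i$ was visited, and $q_i=0$ otherwise. Set $v_0=\frac1n\sum_iq_i$.
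3. For $t=1,\dots,T-1$, set $x_t=x_{t-1}-v_{t-1}/(2L)$ and compute $v_t$ as follows.
   - (a) If $b\nmid t$, let $s=b\lfloor t/b\rfloor$ and $v_t=v_s+\mathrm{Diff}(x_t,x_s;Q)$.
   - (b) If $b\mid t$ and $\tau\nmid t$, let $v_t=v_{t-b}+\mathrm{Diff}(x_t,x_{t-b};bQ)$.
   - (c) If $\tau\mid t$ and $n\ge\rho$, let $v_t=\mathrm{Mean}(x_t;\tau Q)$.
   - (d) If $\tau\mid t$ and $n<\rho$, let $v_t=\frac1n\sum_iq_i+\mathrm{Diff}(x_t,(y_i);\tau Q)$. Then run $\tau Q$ further rounds at $(x_t,y_i)$, and *refresh* each agent visited in them:
   $$q_i\leftarrow\bar g_i(x_t)+(1-\alpha)(q_i-\bar g_i(y_i)),\qquad y_i\leftarrow x_t.$$
4. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

The algorithm uses at most $R_0+4Q(T-1)\le R$ rounds.

### A. Convergence Rate Analysis

Put $x_T=x_{T-1}-v_{T-1}/(2L)$, and let
$$e_t=\mathbb Ef(x_t)-f^*,\qquad \sigma(x)=\max_i\big(\mathbb E\|\nabla f_i(x,\xi)\|^2\big)^{1/2}.$$
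For a horizon $1\le T'\le T$, with all sums over $0\le t<T'$, define
$$H=\sum\mathbb E\|\nabla f(x_t)\|^2,\qquad D=L^2\sum\mathbb E\|x_{t+1}-x_t\|^2,$$
$$\Sigma=\sum\mathbb E\,\sigma(x_t)^2,\qquad V=\sum\mathbb E\|v_t-\nabla f(x_t)\|^2.$$
These measure the gradients, the movement, the noise and the estimation error. Our main convergence result is the following.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $K\ge2$ and $SR\ge\rho$. In both models, Algorithm 1 satisfies
$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le\mathbb E\|\nabla f(\hat x)\|^2\le C\,\mathcal R.$$

The proof uses two lemmas. Combining (2) with $\|\nabla f\|^2\le2L(f-f^*)$ bounds the noise by $2\rho L(f-f^*)$. The first lemma improves $\rho$ to $\sqrt\rho$ in this bound, which is the source of the $\rho^{1/4}$ regime.

**Lemma 1.** The function $\sigma$ is $L$-Lipschitz, and
$$\sigma(x)^2\le\min\big\{\rho\|\nabla f(x)\|^2,\ 8\sqrt\rho\,L\,(f(x)-f^*)\big\}.$$

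*Proof:* The Lipschitz property follows from Minkowski's inequality, and the first bound is (2). Let $y$ minimize $f(y)+\frac{L}{2\sqrt\rho}\|y-x\|^2$. Then
$$\sqrt\rho\,\|\nabla f(y)\|=L\|y-x\|,\qquad \|y-x\|^2\le2\sqrt\rho\,(f(x)-f^*)/L.$$
Hence $\sigma(x)\le\sigma(y)+L\|y-x\|\le2L\|y-x\|$, which gives the second bound. ∎

**Lemma 2.** Let $\beta=\nu+1/\tau$ if $n\ge\rho$, and $\beta=\nu+\alpha/(k\tau)$ otherwise. For every $T'\le T$,
$$V\le\frac CB(\tau D+\beta\Sigma)+CT'\,\frac{\tau L\Delta}{SR},\tag{3}$$
where $C$ does not depend on $C_0$.

*Proof:* We start with three estimates. Given the past, an average of replies $Y_i$ over $M$ rounds has mean $\frac1n\sum_i\mathbb EY_i$. Its variance is at most $\frac1{MSn}\sum_i\mathbb E\|Y_i\|^2$, since sampling without replacement does not increase variance. Next, Lemma 1 gives
$$\begin{aligned}\mathbb E\|g_i(x)-g_i(y)\|^2&\le L^2\|x-y\|^2+\nu(\sigma(x)^2+\sigma(y)^2)\\&\le3L^2\|x-y\|^2+3\nu\sigma(x)^2.\end{aligned}\tag{4}$$
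Finally, for $w\in\{b,\tau\}$ and sums over the positive multiples $t<T'$ of $w$,
$$L^2\sum\mathbb E\|x_t-x_{t-w}\|^2\le wD,\qquad \sum\mathbb E\sigma(x_t)^2\le\frac{2\Sigma}{w}+2wD.\tag{5}$$
The first inequality is Cauchy–Schwarz. For the second, average $\sigma(x_t)^2\le2\sigma(x_s)^2+2L^2\|x_t-x_s\|^2$ over $t-w\le s<t$.

The error of $v_t$ is the error at the restart time $\tau\lfloor t/\tau\rfloor$, plus the errors of the later calls to Diff on which $v_t$ is built. Each later error is centered given the past, so the second moments add. A call in (a) enters one estimate. A call in (b), or a restart, enters at most $\tau$ estimates. By (4) and (5), cases (a) and (b) contribute to $V$ at most
$$\frac3B(b^2D+\nu\Sigma)+\frac{3\tau}{bB}\Big(bD+\frac{2\nu\Sigma}{b}+2\nu bD\Big)\le\frac{12\tau D+9\nu\Sigma}{B}.$$

*Restarts when $n\ge\rho$.* By (5), case (c) contributes at most $(2\Sigma/\tau+2\tau D)/B$. By Lemma 1 and $\sqrt\rho\le\tau$, the mean squared error of $v_0$ is at most $\sigma(x_0)^2/(SR_0)\le16\tau L\Delta/(SR)$. This proves (3) in this case.

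*Restarts when $n<\rho$.* From here on, $s$ and $t$ are multiples of $\tau$. Let $W_t=\frac{L^2}n\sum_i\mathbb E\|x_t-y_i\|^2$, evaluated before the refresh at time $t$. A refresh misses a given agent with probability at most $e^{-\tau B/n}\le e^{-C_0}\le1/4$, independently of the past. Therefore
$$W_0=0,\qquad W_{t+\tau}\le\tfrac12W_t+2L^2\mathbb E\|x_{t+\tau}-x_t\|^2,$$
and $\sum_tW_t\le4\tau D$. By (4) and (5), the calls to Diff in (d) contribute at most $C(\tau D+\nu\Sigma)/B$.

The rest of the restart error is $\frac1n\sum_i\varepsilon_i$, where $\varepsilon_i=q_i-\nabla f_i(y_i)$. Suppose that the refresh at time $s$ visits agent $i$ exactly $N_i\ge1$ times. It replaces $\varepsilon_i$ by $(1-\alpha)\varepsilon_i+\zeta_{i,s}$. Given the past and $N_i$, the vector $\zeta_{i,s}$ is centered, with second moment at most
$$\frac{2\alpha^2\sigma(x_s)^2+2L^2\|x_s-y_i\|^2}{kN_i}.$$
Put $\zeta_{i,s}=0$ if $N_i=0$. In a group of $M$ rounds, $N_i$ is binomial, so
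$$\mathbb E[\mathbf 1_{N_i\ge1}/N_i]\le2\,\mathbb E[1/(N_i+1)]\le\frac{2n}{MS}.\tag{6}$$
Consequently,
$$\frac1{n^2}\sum_i\mathbb E\|\zeta_{i,s}\|^2\le\frac4{k\tau B}\big(\alpha^2\mathbb E\sigma(x_s)^2+W_s\big).$$

Unrolling the recursion, the table error used at time $t$ is
$$\frac1n\sum_i\omega_{i,0,t}\,\varepsilon_i^0+\frac1n\sum_i\sum_{0<s<t}\omega_{i,s,t}\,\zeta_{i,s}.\tag{7}$$
Here $\varepsilon_i^0$ is the initial error, and $\omega_{i,s,t}$ is the product of one factor $1-\alpha$ for each refresh of $i$ strictly between $s$ and $t$. At the cost of a factor of two, we bound the two sums separately.

Given the whole participation sequence, the weights are fixed and the $\zeta_{i,s}$ are orthogonal. Also, $\omega_{i,s,t}$ depends only on later participation. It is therefore independent of $\zeta_{i,s}$, and $\mathbb E\omega_{i,s,t}^2\le(1-\alpha/2)^{(t-s)/\tau-1}$. Summing this geometric series over $t$, the second sum in (7) contributes at most
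$$\tau\cdot\frac2\alpha\cdot\frac4{k\tau B}\sum_{s>0}\big(\alpha^2\mathbb E\sigma(x_s)^2+W_s\big)\le\frac CB\Big(\frac{\alpha\Sigma}{k\tau}+\tau D\Big),$$
where we used (5) and $\alpha k\ge1$.

In the first sum of (7), the weights lie in $[0,1]$ and are independent of the initialization. If $I_i$ indicates an initial visit to agent $i$, then
$$\varepsilon_i^0=(I_i/\pi-1)\nabla f_i(x_0)+(I_i/\pi)\big(\bar g_i(x_0)-\nabla f_i(x_0)\big).$$
The $I_i$ are exchangeable and nonpositively correlated, so their covariance matrix has norm at most $2\pi(1-\pi)$. With (6), the second moment of the first sum is at most
$$\sigma(x_0)^2\Big(\frac{2(1-\pi)}{n\pi}+\frac2{\pi^2kSR_0}\Big).$$
Let $u=SR_0/n\ge\rho/(2n)\ge1/2$. Then $\pi\ge1-e^{-1/2}$ and
$$\frac{1-\pi}{\pi}\le\frac1{e^u-1}\le\frac2{u^2}\le\frac{4n^2}{\rho SR_0}.$$
By Lemma 1, the second moment is at most $\frac{CL\Delta}{SR}\big(\frac n{\sqrt\rho}+\frac{\sqrt\rho}k\big)\le\frac{C\tau L\Delta}{SR}$. Each of the $T'$ estimates contains one such term, and (3) follows. ∎

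**Proof of Theorem 1:** Since $Q\le1+4C_0(\sqrt m+\lambda)/S$, it suffices to prove the bound $CQL\Delta/R$. If $T=1$, then $R<8Q$, and $\|\nabla f(x_0)\|^2\le2L\Delta$ is enough. Otherwise $T\le R/(4Q)\le SR/(4\tau)$.

Let $e^*=\max_{t\le T}e_t$, which is finite because all iterates have finite second moments. We claim that
$$\beta\Sigma\le C\tau(H+Le^*).$$
Lemma 1 gives $\Sigma\le\min\{\rho H,\ 8\sqrt\rho LTe^*\}$, and $k\ge K/3$. The terms of $\beta\Sigma$ are bounded as follows.

- If $n\ge\rho$, then $\Sigma/\tau\le\rho H/\tau\le\tau H$.
- In the reuse model, $\nu=0$ and $\Sigma/(k^2\tau)\le9\lambda^2H/\tau\le9\tau H$.
- In the fresh model, $\nu+\alpha/(k\tau)\le2/k$. If $\lambda=\rho/K$, then $\Sigma/k\le3\tau H$. Otherwise $\lambda^2=\sqrt\rho SR/K$, and $\Sigma/k\le6\lambda^2Le^*/\tau\le6\tau Le^*$.

This proves the claim. Since $B\ge C_0\tau$, taking $C_0$ large in Lemma 2 yields
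$$V\le\tfrac12(D+H+Le^*)+CL\Delta.$$
By smoothness and the update rule,
$$4L\big(f(x_{t+1})-f(x_t)\big)\le-\|\nabla f(x_t)\|^2-2L^2\|x_{t+1}-x_t\|^2+\|v_t-\nabla f(x_t)\|^2.$$
Summing over $t<T'$ and inserting the bound on $V$ gives
$$4Le_{T'}+\tfrac12H\le CL\Delta+\tfrac12Le^*\qquad(1\le T'\le T).$$
Maximizing over $T'$, and using $e_0\le\Delta$, shows that $e^*\le C\Delta$. Taking $T'=T$ then gives $H\le CL\Delta$. Hence $\mathbb E\|\nabla f(\hat x)\|^2=H/T\le CQL\Delta/R$. ∎

**Remark 1 ($K=1$).** In the fresh model with $K=1$, Local SGD is minibatch SGD, and it attains $O(\mathcal R)$ with stepsize $\eta=\min\{1,S/(2\lambda)\}/L$. Indeed,
$$e_{t+1}\le e_t-\frac\eta2\mathbb E\|\nabla f(x_t)\|^2+\frac{L\eta^2}{2S}\mathbb E\sigma(x_t)^2.$$
By Lemma 1, the last term is at most $\frac\eta4\mathbb E\|\nabla f(x_t)\|^2$ if $\lambda=\rho$, and at most $e_t/R$ otherwise. In both cases $e_t\le3\Delta$ for $t\le R$. Summing, as in [6], bounds the average squared gradient by $8\Delta/(\eta R)\le16\mathcal R$.

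## IV. Matching Lower Bounds

We now show that none of the terms of $\mathcal R$ can be improved.

**Theorem 2.** There are numerical constants $c,\rho_0>0$ such that, in both models,
$$\mathcal E\ge c\,\mathcal R$$
whenever $n\ge2$, $1\le S\le n$, $K\ge1$ and $SR\ge\rho\ge\rho_0$. Hence, in this range, $\mathcal E=\Theta(\mathcal R)$ for $K\ge1$ in the fresh model and for $K\ge2$ in the reuse model.

Some restriction on $\rho$ is necessary. When $\rho=1$, every sample gradient equals $\nabla f$, and sequential local steps attain $O(L\Delta/(KR))$.

### A. Common Tools

*Scaling.* Take $x_0=0$. Suppose that for every algorithm there is an instance satisfying Assumptions 1 and 2, with smoothness $\ell$ and gap at most $\delta$, on which $\|\nabla f(\hat x)\|\ge1/2$ with probability at least $1/2$. The rescaling $f_i(x,\xi)\mapsto(\Delta/\delta)f_i(sx,\xi)$ with $s^2=L\delta/(\ell\Delta)$ preserves (2) and gives
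$$\mathcal E\ge\frac{L\Delta}{8\ell\delta}.\tag{8}$$

*Truncation.* We draw instances at random and let $d\to\infty$ with all other parameters fixed. For an integer $1\le p\le R$, cut the rounds into $\lceil R/p\rceil$ periods of at most $p$ rounds. Count the output as one more query, in a period of its own. With
$$J=\lceil R/p\rceil+2\le4R/p,$$
the periods are numbered $1,\dots,J-1$.

For each period we define *good* points and a *truncated oracle* that agrees with the true oracle at those points. If every query of the truncated run is good, then by induction the true run with the same randomness is identical. There are at most $SKR+1$ queries, so it suffices to show that each is good with probability $1-o(1)$ in the truncated run. Averaging then gives a fixed instance for (8). We condition throughout on the algorithm's random seed and on the selected sets.

*The chain.* Fix nonincreasing $C^\infty$ functions $\chi$ and $h$ such that:

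- $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$;
- $h$ is constant on $(-\infty,-2]$, $h'=-3$ on $[-1,2]$, and $h=0$ on $[3,\infty)$.

For $a\in\mathbb R^J$, put
$$s_j(a)=\sum_{i<j}\chi(a_i-3)^2,\qquad \Theta_j=\chi(s_j),\qquad G(a)=\sum_{j=1}^J\Theta_j(a)h(a_j).$$
Call $j$ *active* if $a_j\le3$ and $s_j<1$.

**Lemma 3.** At most one index is active. The functions $\Theta_j$ and $G$, their gradients and their Hessians are bounded in norm by a numerical constant $C_1$. Fix a nondecreasing $\psi\in C^\infty$ that vanishes on $(-\infty,1]$, is constant on $[5,\infty)$, and has $\psi'\ge C_1+5$ on $[2,4]$. If $j$ is the first index with $a_j<4$, then
$$a_j-\psi'(a_j)+\partial_jG(a)\le-1.\tag{9}$$

*Proof:* If $a_j\le3$, then $s_i\ge1$ for all $i>j$, which proves the first claim. An inactive summand of $G$ vanishes together with its derivatives. Also $\|\nabla s_j\|^2\le Cs_j$, and $\nabla^2s_j$ is diagonal with bounded entries. The derivative bounds follow from the chain rule.

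If $2\le a_j<4$, the left side of (9) is at most $4-(C_1+5)+C_1=-1$. If $a_j<2$, then $j$ is active and $\Theta_j=1$, so the left side is at most $a_j+h'(a_j)\le-1$. ∎

**Lemma 4.** Let $u$ be uniform on the unit sphere of a subspace of $\mathbb R^d$ of dimension at least $d/2$, and let $\kappa>0$. Suppose that finitely many vectors $Y_s=\theta_s+Z_s$ are observed, where the $Z_s\sim\mathcal N(0,I/d)$ are independent of each other and of $u$. Suppose that $\theta_s$ is a function of $u,Y_1,\dots,Y_{s-1}$, and that $\sum_s\|\theta_s\|^2\le\kappa^2/8$ always. Then every function $z$ of the observations with $\|z\|\le1$ satisfies
$$\mathbb P(|\langle u,z\rangle|\ge\kappa)\le\sqrt2\,e^{-\kappa^2d/16}.$$

*Proof:* Let $\mathbb P_0$ be the law with all shifts set to zero. Under $\mathbb P_0$, $z$ is independent of $u$. A cap $\{\langle u,z\rangle\ge\kappa\}$ of the unit sphere in $\mathbb R^{d'}$ has measure at most $e^{-\kappa^2d'/2}$ [22]. So the event has $\mathbb P_0$-probability at most $2e^{-\kappa^2d/4}$.

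The likelihood ratio is $\Lambda=\exp\big(d\sum_s\langle\theta_s,Y_s\rangle-\frac d2\sum_s\|\theta_s\|^2\big)$. Its square equals the likelihood ratio for the shifts $2\theta_s$, multiplied by $\exp(d\sum_s\|\theta_s\|^2)$. Hence $\mathbb E_0\Lambda^2\le e^{\kappa^2d/8}$, and Cauchy–Schwarz completes the proof. ∎

### B. Partial Participation and Reused Samples

**Lemma 5.** Under the conditions of Theorem 2, in both models,
$$\mathcal E\ge\frac{cL\Delta}R\Big(1+\frac{\sqrt m}S+\frac{\sqrt\rho}{SK}\Big).$$

*Proof:* *The objective.* Write $x=(x^1,\dots,x^J)\in(\mathbb R^d)^J$, and draw independent uniform unit vectors $u_1,\dots,u_J\in\mathbb R^d$. For $r\ge1$, let $\varphi(y)=\chi(\|y\|/r)\,y$. Then $\|\varphi\|\le r$, and the first two derivatives of $\varphi$ are bounded independently of $r$ and $d$. Define
$$a_j=\langle u_j,\varphi(x^j)\rangle,\qquad F(x)=\tfrac12\|x\|^2-\sum_j\psi(a_j)+G(a).$$
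Each $a_j$ depends on its own block, so $F$ is $C$-smooth. It is coercive, and $F(0)-\min F\le CJ$.

We have $\|\nabla_{x^j}F-x^j\|\le C$ independently of $r$. Fix a numerical $r$ such that $\|\nabla_{x^j}F\|\ge1$ whenever $\|x^j\|\ge r/2$. When $\|x^j\|<r/2$, the quantity $\langle u_j,\nabla_{x^j}F\rangle$ is the left side of (9). Thus
$$\|\nabla F(x)\|\ge1\quad\text{unless all }a_j\ge4.\tag{10}$$

*The components.* Let $N\ge2$, draw independent $z_{l,j}\sim\mathcal N(0,I/d)$ for $l\le N$ and $j\le J$, and set
$$w_{l,j}=3r\sqrt N\Big(z_{l,j}-\frac1N\sum_{l'}z_{l',j}\Big),$$
$$F_l(x)=F(x)-3\sum_j\Theta_j(a)\,\chi(a_j-1)\,\langle w_{l,j},\varphi(x^j)\rangle.$$
The $F_l$ average to $F$. With probability $1-o(1)$, all $\|w_{l,j}\|\le6r\sqrt N$.

Only the active index contributes to the last sum and its derivatives. On the above event, therefore, $F_l$ is $C\sqrt N$-smooth and $\|\nabla F_l-\nabla F\|\le C\sqrt N$. This difference is zero when all $a_j\ge4$. By (10), there is a numerical $C_2\ge1$ such that
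$$\|\nabla F_l(x)\|^2\le C_2N\|\nabla F(x)\|^2\quad\text{for all }l\text{ and }x.\tag{11}$$

*Hiding.* Call $x$ good in period $j$ if $|a_i|<1$ for all $i\ge j$. By (10), $\|\nabla F\|\ge1$ at good points. Near a good point,
$$F_l(x)=\tfrac12\|x\|^2+E_{l,j}(x)+\Theta_j(a)\big(h(0)-3\langle u_j+w_{l,j},\varphi(x^j)\rangle\big),$$
where $E_{l,j}$ collects the summands with index below $j$. Both $E_{l,j}$ and $\Theta_j$ involve only the random vectors of blocks below $j$. The truncated oracle returns the gradient of this expression at every point.

Suppose that each query depends, within its own period, on replies from at most $N/2$ components. Condition on the blocks below $j$ and on the sequences of sample labels. A query in period $j$ then equals one of at most $2^N$ vectors. Each is a function of $(u_j+w_{l,j})_{l\in\mathcal I}$ for a fixed set $\mathcal I$ with $|\mathcal I|\le N/2$. It is obtained by simulating the query and returning zero if a component outside $\mathcal I$ is needed.

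The covariance of $(w_{l,j})_{l\in\mathcal I}$ is
$$9r^2N\,(I-\mathbf 1\mathbf 1^\top/N)\otimes I/d\ \succeq\ \tfrac92r^2N\,I/d.$$
After whitening to covariance $I/d$, the total squared shift is at most $1/(9r^2)$. Lemma 4 with $\kappa=1/r$ and a union bound over $\mathcal I$ give $\mathbb P(|a_j|\ge1)=o(1)$. For $i>j$, the query is independent of $u_i$, and Lemma 4 applies with no observations. So every query is good with probability $1-o(1)$.

For each of the assignments below, (8) with $\ell=C\sqrt N$ and $\delta=CJ$ now gives
$$\mathcal E\ge\frac{cL\Delta\,p}{\sqrt N\,R}.\tag{12}$$

*Assignments.* Let $N_\rho=\lfloor\rho/(4C_2)\rfloor$, and take $\rho_0=8C_2$, so that $N_\rho\ge2$.

First let $2\le N\le\min\{n,N_\rho\}$. Give each $F_l$ to $\lfloor n/N\rfloor$ agents as a deterministic loss, and give the zero function to the remaining agents. Then $f$ is $F$ times a factor in $[1/2,1]$, so (11) implies (2). Take $p=\max\{1,\lfloor N/(2S)\rfloor\}$, which lies between $N/(4S)$ and $R$.

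If $S\le N/2$, a period involves at most $N/2$ components. Otherwise a period is one round, in which an agent sees only its own component. So (12) applies. The choices $N=2$ and $N=\min\{n,N_\rho\}$ give the first two terms.

Next take $N=N_\rho$, and let every agent sample uniformly from $F_1,\dots,F_N$. Put $p=\lfloor N/(2SK)\rfloor\le R$. If $p\ge1$, a period contains at most $N/2$ queries, and (12) gives the third term. If $p=0$, then $\rho\le CSK$, and the first term dominates the third. ∎

### C. Fresh Samples

In the next instance the noise is additive at the points the algorithm can reach. The SGC forces the noise to vanish at stationary points, and smoothness prevents it from vanishing quickly. We therefore end the chain with a long, shallow ramp along which the noise decays. The ramp consumes the amount of function value that Lemma 1 requires.

**Lemma 6.** Under the conditions of Theorem 2, $\mathcal E\ge cL\Delta\lambda/(SR)$ in the fresh model.

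*Proof:* For numerical constants $c_0,c_1\in(0,1]$ fixed below, let
$$\gamma^2=c_0K\lambda=c_0\min\{\rho,\ \rho^{1/4}\sqrt{SKR}\},\qquad p=\lfloor c_1\gamma^2/(SK)\rfloor\le R.$$
If $p=0$, then $\lambda\le CS$ and Lemma 5 suffices. Otherwise $J\le CSKR/\gamma^2$.

*The objective.* Draw a uniformly random orthonormal family $u_1,\dots,u_J$ in $\mathbb R^d$. Let $a_j=\langle u_j,x\rangle$, and let $x_\perp$ be the part of $x$ orthogonal to this family. Put $r=40\sqrt J+\gamma$. For a slope $\mu\in(0,1]$ chosen below, set $\psi_j=\psi$ for $j<J$, and
$$\psi_J(t)=\psi(t)+\int_0^t(1-\chi(s-3))\,\chi\Big(\frac s{2r}\Big)(s+\mu)\,ds.$$
The integrand is nonnegative, equals $s+\mu$ on $[4,r]$, and vanishes outside $[3,2r]$. For $A\ge1$, define
$$\Psi(x)=\sum_j\psi_j(a_j),\qquad P(x)=\|x-\nabla\Psi(x)\|^2,\qquad U(x)=\chi(P(x)/A)\,G(a).$$

We have $0\le\Psi\le Cr^2$, $\|\nabla\Psi\|\le Cr$ and $\|\nabla^2\Psi\|\le C$. In particular, $\|\nabla P\|\le C\sqrt P$. Moreover,
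$$P=\|x_\perp\|^2+\sum_j(a_j-\psi_j'(a_j))^2$$
has a bounded Hessian, because $(t-\psi_j'(t))\psi_j'''(t)$ is bounded. Indeed, $\psi_j'''$ is supported on $[1,5]\cup[r,2r]$, and on the second interval the two factors are $O(r)$ and $O(1/r)$.

It follows that $U$ and its first two derivatives are bounded by a constant $C_3$ independent of $A$. Fix $A=2(C_3+1)^2$, and let
$$F(x)=\tfrac12\|x\|^2-\chi\Big(\frac{\|x\|}{C_4r}\Big)\Psi(x)+U(x).$$
The gradient of the middle term is at most $Cr$, uniformly in $C_4\ge1$. So we can fix a numerical $C_4\ge6$ such that $\|\nabla F\|\ge1$ and $P>A$ whenever $\|x\|\ge C_4r/2$. The function $F$ is $C$-smooth and coercive.

Since $U\ge0$ and $\psi_J(t)\le C+t^2/2+2\mu r$,
$$F(0)-\min F\le CJ+2\mu r.\tag{13}$$

*Points with small gradient.* Let $\|x\|<C_4r/2$, so that $\nabla F=x-\nabla\Psi+\nabla U$. If $P\ge A/2$, then $\|\nabla F\|\ge\sqrt P-C_3\ge1$. If $P<A/2$, then $U=G(a)$ near $x$, and (9) applies because $\psi_j'\ge\psi'$. Thus (10) holds for this $F$ too.

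Now suppose that $\|\nabla F(x)\|<\mu$. Then $\|x\|<C_4r/2$ and all $a_j\ge4$, so $\nabla F=x-\nabla\Psi$. This forces $\|x_\perp\|<1$, $a_j\in[4,5]$ for $j<J$, and $a_J\in[r,2r]$. With $x^\circ=\frac32ru_J$, we conclude that
$$\|\nabla F(x)\|<\mu\ \Longrightarrow\ \|x-x^\circ\|\le r/2+6\sqrt J<0.7r.\tag{14}$$

*The samples.* Draw $\xi\sim\mathcal N(0,\gamma^2I/d)$, and replace it by zero if $\|\xi\|>2\gamma$. Give every agent the loss
$$f_i(x,\xi)=F(x)+\Big(1-\chi\Big(\frac{\|x-x^\circ\|}{1.4r}\Big)\Big)\langle\xi,x-x^\circ\rangle.$$
By symmetry, its mean is $F$. The added term has Hessian at most $C\gamma/r\le C$. Its gradient is at most $C_5\gamma$, where $C_5\ge1$ depends only on $\chi$. By (14), this gradient vanishes wherever $\|\nabla F\|<\mu$.

Choose $c_0=1/(4C_5^2)$ and $\mu=2C_5\gamma/\sqrt\rho\le1$. Then at every point
$$\|\nabla f_i(x,\xi)\|\le(1+\sqrt\rho/2)\|\nabla F(x)\|\le\sqrt\rho\,\|\nabla F(x)\|,$$
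so (2) holds. Since $\gamma^4\le\sqrt\rho\,SKR$, the gap in (13) is at most
$$C(J+\gamma^2/\sqrt\rho)\le CSKR/\gamma^2\le CSR/\lambda.\tag{15}$$

*Hiding.* For $0\le j<J$, define $F^{(j)}$ like $F$, but restrict the sums in $\Psi$ and $G$ to indices at most $j$, and change $P$ and $U$ accordingly. This function involves only $u_1,\dots,u_j$. The same derivative bounds hold, and $\nabla F^{(j)}(x)=x$ when $\|x\|>C_4r$.

The difference $F^{(j)}-F^{(j-1)}$ consists of one cut-off term $\psi(a_j)$ and two terms of type $U$. Hence
$$\|\nabla F^{(j)}-\nabla F^{(j-1)}\|\le C_6\quad\text{everywhere}.\tag{16}$$

In period $j$, the truncated oracle returns $\nabla F^{(j)}(x)+\xi$ with the unmodified Gaussian $\xi$. With probability $1-o(1)$, no sample in the run is replaced by zero.

Let $\Pi$ project onto the orthogonal complement of $u_1,\dots,u_{j-1}$, and let $C_7=\sqrt A+\max\psi'$. Call $x$ good in period $j$ if $\|x\|>C_4r$, or if both of the following hold:

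- (i) $|a_i|<1$ for all $i>j$;
- (ii) $a_j<3$ or $\|\Pi x\|>C_7$.

At a good point, $\|x-x^\circ\|>1.4r$, so the noise is exactly $\xi$. Also $\|\nabla F(x)\|\ge1$ there.

We check that $\nabla F(x)=\nabla F^{(j)}(x)$ at good points. This is clear if $\|x\|>C_4r$. Under (i), truncation leaves $\Psi$ and $P$ unchanged near $x$, and the summands of $G$ beyond $j+1$ vanish near $x$. If $a_j<3$, summand $j+1$ vanishes as well. If $\|\Pi x\|>C_7$, then $\sqrt P\ge\|\Pi x-\psi'(a_j)u_j\|>\sqrt A$, so both versions of $U$ vanish near $x$.

It remains to show that queries are good. In the truncated run, a query in period $j$ depends on the family only through $u_1,\dots,u_j$. Given these, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. By Lemma 4 with no observations and $\kappa=1/(C_4r)$, the query has norm at most $C_4r$ and violates (i) with probability $o(1)$.

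For (ii), condition on $u_1,\dots,u_{j-1}$ and on the earlier periods. Then $u_j$ is uniform on the unit sphere of the range of $\Pi$. Subtract the known vector $\nabla F^{(j-1)}(x)$ from each reply in period $j$, and divide by $\gamma$. By (16), this gives observations as in Lemma 4, with total squared shift at most $pSKC_6^2/\gamma^2\le c_1C_6^2$.

Put $\kappa=3/C_7$, and choose $c_1\le\kappa^2/(8C_6^2)$. If (ii) fails, then $z=\Pi x/C_7$ satisfies $\|z\|\le1$ and $\langle u_j,z\rangle\ge\kappa$. By Lemma 4, this has probability $o(1)$.

All queries are therefore good with probability $1-o(1)$. The lemma follows from (8) with $\ell=C$ and the gap bound (15). ∎

**Proof of Theorem 2:** Lemma 5 is the claim for the reuse model. In the fresh model, Lemma 5 gives the first two terms of $\mathcal R$, and Lemma 6 gives the third. The matching upper bounds are Theorem 1 and Remark 1. ∎

## V. Conclusion

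We determined, up to numerical constants, the optimal rate for nonconvex over-parameterized models under uniform partial participation, with both fresh and reused samples. Sampling the agents costs a factor $1+\sqrt{\min\{n,\rho\}}/S$, and the cost of fresh samples changes form at $SKR=\rho^{3/2}$.

Our lower bounds use high dimension and $\rho\ge\rho_0$, and we have not optimized the constants. The rate for $1<\rho<\rho_0$ is not settled here. It would also be of interest to find the optimal rate on the networks with failing links considered in [3].
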